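\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\one}{\bm{1}}

\title{Rademacher Observations, Anonymous Sums,\\ and the Need for Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rademacher observations (rados) are sums of labeled examples. They were proposed as a substitute for examples that would serve both learning and privacy. We determine what the substitution costs when the sums are chosen in the best possible way. The learner may request exact linear combinations of its $m$ examples, with real weights chosen adaptively. The only constraint is that no example carries more than a fraction $1/s$ of the squared weight of any combination that can be formed from the answers. For integer $s\ge2$, we show that learning halfspaces in $\R^d$ to error $\varepsilon$ then takes $d/\varepsilon^{s}$ examples, up to a factor depending only on $s$. With margin $\gamma$, the optimal error is $m^{-\Theta(1/\kappa)}$ with $\kappa=\min\{s,(\log s)/\sqrt\gamma\}$, up to factors polynomial in $\log m$ and $1/\gamma$. Both rates are attained from plain rados with disjoint supports. We also show that any learner that keeps the classical sample size $O(d/\varepsilon)$ must, with constant probability on some distribution, almost isolate a constant fraction of its examples.
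\end{abstract}

\section{Introduction}

We study the following question:
\begin{itemize}
\item[] \textit{How much data does a learner need if it may see sums of examples, but no sum that singles one out?}
\end{itemize}
The question comes from Nock, Patrini and Friedman \cite{npf}, who asked whether supervised learning needs examples at all. They showed that the logistic loss of a linear classifier is a monotone function of an exponential loss over \textit{Rademacher observations} (rados). These are the $2^m$ subset sums of the $m$ edge vectors, an edge being an observation times its label. They boosted from a few rados, gave evidence that rados conceal examples, and left open how rados should be crafted to serve accuracy and privacy together. Their guarantee for a subset of rados involves a ratio that can be exponential in $m$, so it does not settle how rados compare with examples. The sequel \cite{nock} lists the gap between the two as one of its two key problems.

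We answer the question for linearly separable data, in a model that gives the designer more freedom than \cite{npf}. Weights may be arbitrary reals, they may depend on all labels and all earlier sums, and answers are noiseless. We require only \textit{$s$-anonymity}: every example has leverage at most $1/s$ in the span of the weight vectors. Rados over disjoint groups of $s$ examples are the simplest instance.

Our first result is the exact exponent of the sample complexity. Learning halfspaces in $\R^d$ to error $\varepsilon$ takes order $d/\varepsilon$ raw examples. Under $s$-anonymity, for integer $s\ge2$, the optimal number $m$ satisfies
\[
\frac{s(d-1)}{4\,(4\varepsilon)^{s}}\;\le\; m\;\le\; s\left\lceil \frac{10\,d}{\varepsilon^{s}}\right\rceil .
\]
Hiding each example behind just one other already squares the dependence on $\varepsilon$. The upper bound comes from fitting a separator to disjoint rados, so no crafting improves on the exponent of the simplest design.

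Our second result concerns data with margin $\gamma$, the setting of boosting. In every dimension $d\ge2$, and up to factors polynomial in $\log m$ and $1/\gamma$, the optimal error is
\[
m^{-\Theta(1/\kappa)},\qquad \kappa=\min\left\{s,\ \frac{\log s}{\sqrt\gamma}\right\}.
\]
A margin therefore reduces the exponent from linear to logarithmic in $s$. The algorithm that achieves this combines $s$-th roots of the exponential rado-loss at several scales. The lower bound holds already for bounded data in the plane.

Our third result is that a learner working from sums with the classical sample size $O(d/\varepsilon)$ must bring the leverage of a constant fraction of the examples close to $1$. In this sense, sample-efficient learning does need examples.

We know of no earlier bounds of this kind for classification from sums. The closest impossibility results are those of Carlini et al.\ \cite{carlini}. For general encodings of a sample, they obtain an advantage of order $1/m$ in distinguishing neighboring samples, and they obtain stronger attacks under further assumptions on the learner. Constraints on the span of released sums go back to query auditing \cite{chin} and reappear in secure aggregation \cite{so}; see also \cite{zhang} on reconstruction from overlapping sums. Density estimation from sums over fixed disjoint groups is studied in \cite{meister,duval}, and pooling under a correctly specified logistic model in \cite{weinberg}. When only labels are aggregated, groups of size $s$ cost a factor polynomial in $s$ \cite{li,busa}. Our results show that aggregating the observations as well moves $s$ into the exponent.

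Several ingredients of our proofs are known. Chebyshev polynomials give square-root dependences on the margin in \cite{ks}. Comparing Gaussian mixtures through their moments is standard \cite{cai,wu}. Lower bounds against a fixed linear sketch use small leverage in \cite{andoni} and matched moments in \cite{grib}. The main difficulty here is adaptivity: a learner may use early sums to locate the rare examples near the decision boundary, and then pool them with each other. Lemmata \ref{lem:deep} and \ref{lem:shell} limit this strategy, by two different arguments. The second borrows the continuous-time viewpoint of stochastic localization \cite{eldan}.

\S\ref{sec:model} defines the model, \S\ref{sec:upper} gives the algorithms and \S\ref{sec:lower} the lower bounds. Proofs are collected in the Appendix (\S\ref{sec:proofs}).

\section{Rados and anonymity}\label{sec:model}

Write $[m]=\{1,\dots,m\}$, $\one_i$ for the $i$-th basis vector and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. Examples $(\bx_i,y_i)\in\R^d\times\{-1,1\}$, $i\in[m]$, are drawn independently from a distribution $\mathcal D$, and their \textit{edges} are $\be_i=y_i\bx_i$. The error of a classifier $h$ is $\err(h)=\pr[h(\bx)\ne y]$. For a linear classifier we count ties as errors, so $\err(\bth)=\pr[\bth^\top\be\le0]$.

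The distribution is \textit{separable} if some $\bth_*$ has error $0$. It has \textit{margin} $\gamma$ if, almost surely, $\|\be\|\le1$ and $\bth_*^\top\be\ge\gamma$ for a fixed unit vector $\bth_*$.

\begin{definition}
A protocol is given the labels $y_1,\dots,y_m$ and random coins. In round $t$, it chooses a signature $\bw_t\in\R^m$ as a measurable function of what it has seen, and receives $\bpi_t=\sum_i w_{ti}\be_i$. When it stops, it outputs a classifier, which need not be linear. It $\varepsilon$-learns a class of distributions if, on each of them, the output has error at most $\varepsilon$ with probability at least $9/10$.
\end{definition}

Rados are the case $\bw_t\in\{0,1\}^m$. We may assume that the signatures are linearly independent, since the answer to a dependent one is already known. Let $V$ be their span and $H$ the orthogonal projection onto $V$. The answers determine $\sum_iw_i\be_i$ for every $\bw\in V$, so anonymity has to be a property of $V$.

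\begin{definition}
The exposure of example $i$ is its leverage $H_{ii}=\max\{w_i^2:\bw\in V,\ \|\bw\|\le1\}$. A protocol is $(s,N)$-anonymous if, for all inputs and coins, at most $N$ examples have exposure above $1/s$. It is $s$-anonymous if it is $(s,0)$-anonymous.
\end{definition}

A protocol knows its own signatures, so it can always stop just before violating this condition. Requiring anonymity only with high probability would therefore just change the failure probability.

Exposure measures disclosure directly. Suppose the edges carry a further feature, whose values $\xi_i$ are independent, have mean $0$ and variance $1$, and are independent of the signatures. The sums reveal $H\bm\xi$, and $(H\bm\xi)_i$ estimates $\xi_i$ with mean squared error $1-H_{ii}$. Small exposure is thus necessary for privacy. It is not sufficient, but our lower bounds apply to every stronger requirement. For instance, the criterion of \cite{so} with parameter $s$ implies $s$-anonymity.

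The uniformly random rados of \cite{npf} also fit the model. For $n\le cm$ with $c$ a small constant, $n$ such signatures lie in the span of the all-ones vector and $n$ random sign vectors. With high probability the matrix of these vectors has least singular value at least $\sqrt m/2$, and then all exposures are at most $4(n+1)/m$.

Two kinds of scheme are outside our scope. In the first, a curator inspects the raw observations before choosing signatures; such a curator could train the classifier itself. In the second, exposures are large and privacy rests on keeping the signatures secret. This is fragile for rados, since a single feature equal to $2^{-i}$ on the $i$-th edge spells out every signature.

\section{Learning from anonymous rados}\label{sec:upper}

Let $s\ge2$ be an integer. Split the sample into $n=\lfloor m/s\rfloor$ disjoint groups of size $s$ and request the sum of each. This design is $s$-anonymous. It yields $n$ independent copies of a rado $\bpi$, the sum of $s$ independent edges. If $\bth$ errs on all $s$ edges, then it errs on their sum. Hence
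\begin{equation}\label{eq:power}
\err(\bth)^s\;\le\;\pr[\bth^\top\bpi\le0],
\end{equation}
and one can learn by treating rados as examples.

With a margin one can do much better. By independence,
\begin{equation}\label{eq:root}
\bigl(\E\exp(-j\,\bth^\top\bpi/s)\bigr)^{1/s}\;=\;\E\exp(-j\,\bth^\top\be/s),\qquad j=0,1,2,\dots
\end{equation}
The left side is the $s$-th root of the expected exponential rado-loss of \cite{npf} at $j\bth/s$. The right side is the $j$-th moment of $u=\exp(-\bth^\top\be/s)$. So rados give access to the expectation over \textit{examples} of any polynomial in $u$.

Algorithm \ref{alg} uses this to run gradient descent on a convex surrogate loss $\ell$ with derivative $\ell'(z)=\sum_{j=0}^{2k+1}b_j\exp(-jz/s)$. The coefficients come from a Chebyshev polynomial of degree $k$. They and the parameters $B,q$ are fixed in Subsection \ref{proof:upper}. The algorithm needs only inner products of rados, so it also applies to kernel classifiers.

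\begin{algorithm}[t]
\caption{Descent on roots of rado-losses (\textsc{RadoRoot})}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} $q^2$ disjoint rados of support $s$; coefficients $b_0,\dots,b_{2k+1}$; $B>0$;
\STATE Step 1: $\bth_1\leftarrow\bm0$;
\STATE Step 2: \textbf{for} $t=1,\dots,q$
\STATE \hspace{0.8cm} Step 2.1: for $j=0,\dots,2k+1$, sum over the next $q$ rados:
\[
\hat F_j\leftarrow\frac1q\sum_{\bpi}\exp(-j\bth_t^\top\bpi/s),\qquad
\hat{\bm G}_j\leftarrow\frac1q\sum_{\bpi}\frac{\bpi}{s}\exp(-j\bth_t^\top\bpi/s);
\]
\STATE \hspace{0.8cm} Step 2.2: $\bm g_t\leftarrow\sum_j b_j\hat F_j^{\,1/s-1}\hat{\bm G}_j$;
\STATE \hspace{0.8cm} Step 2.3: $\bth_{t+1}\leftarrow$ projection of $\bth_t-\bm g_t/(B\sqrt q)$ onto the unit ball;
\STATE \textbf{Return} $\bar\bth=(\bth_1+\dots+\bth_q)/q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $s\ge2$ be an integer and $m\ge s$. The following can be achieved from the disjoint rados alone.
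\begin{itemize}
\item[(a)] Separable distributions on $\R^d$ are $\varepsilon$-learned whenever $m\ge s\lceil10d/\varepsilon^s\rceil$.
\item[(b)] Let $0<\gamma\le1/20$ and $\kappa=\min\{s,(\log s)/\sqrt\gamma\}$. In any dimension, distributions with margin $\gamma$ are $\varepsilon$-learned with
\[
\varepsilon\;=\;C\gamma^{-2}\,m^{-1/(C\kappa)},
\]
using a number of real operations polynomial in $m$ and $d$. Here $C$ is an absolute constant.
\end{itemize}
\end{theorem}
(Proved in Subsection \ref{proof:upper}.) Part (a) and the branch $\kappa=s$ follow quickly from (\ref{eq:power}). That inequality looks wasteful, since it uses only the groups in which every example is misclassified. The next section shows that the resulting exponent is nevertheless the right one.

\section{From sums back to examples: lower bounds}\label{sec:lower}

In this section $s$ need not be an integer, and protocols have unlimited computing power.

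\subsection{Arbitrary separable data}

\begin{theorem}\label{thm:free}
Let $d\ge2$, $s>1$, $0<\varepsilon\le1/4$ and $0\le N\le m$. Suppose that an $(s,N)$-anonymous protocol $\varepsilon$-learns the separable distributions on $\R^d$ from $m$ examples, even with success probability only $7/8$. Then
\begin{equation}\label{eq:free}
\frac ms\,(4\varepsilon)^s+8\varepsilon\,N^{1-1/s}m^{1/s}\;\ge\;\frac{d-1}4 .
\end{equation}
In particular, an $s$-anonymous protocol needs $m\ge\frac14 s(d-1)(4\varepsilon)^{-s}$.
\end{theorem}
(Proved in Subsection \ref{proof:free}.) The proof uses edges whose norms lie on widely separated scales, with the information about the target carried by the smallest ones. A protocol then behaves like Gaussian elimination: each sum reveals the one edge that dominates it. Anonymity forces the expected number of revealed edges below a given scale to decay, as the scale decreases, at $s$ times the rate of the number of all such edges.

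The second term of (\ref{eq:free}) shows what it takes to match learning from examples.

\begin{corollary}\label{cor}
For all $C\ge1$ and $\tau\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. Let $d\ge2$ and $\varepsilon\le\varepsilon_0$, and suppose that a protocol $\varepsilon$-learns the separable distributions on $\R^d$ from $m\le Cd/\varepsilon$ examples. Then on some separable distribution, with probability at least $1/40$, more than $cm$ examples have exposure above $\tau$.
\end{corollary}
(Proved in Subsection \ref{proof:cor}.)

\subsection{Data with a margin}

The distributions behind Theorem \ref{thm:free} have a vanishing margin, so one might hope that well-scaled data escape it. They escape only to the extent given by Theorem \ref{thm:upper}(b).

\begin{theorem}\label{thm:margin}
There is an absolute constant $C$ such that the following holds for all $m\ge3$, $s\ge2$ and $0<\gamma\le1/20$. If an $s$-anonymous protocol $\varepsilon$-learns the distributions on $\R^2$ with margin $\gamma$ from $m$ examples, then
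\[
\varepsilon\;\ge\;\left(\frac{\gamma}{\log m}\right)^{C}m^{-C/\kappa},\qquad\kappa=\min\left\{s,\frac{\log s}{\sqrt\gamma}\right\}.
\]
\end{theorem}
(Proved in Subsection \ref{proof:margin}.) We make three remarks. First, the hard distributions satisfy the weak learning assumption of boosting: under any reweighting of the examples, some coordinate of the mean edge has magnitude at least $\gamma/\sqrt2$. From raw examples, they can be learned to error $O(1/(\gamma^2m))$.

Second, the expected logistic loss of $\bth$ is at least $\err(\bth)\log2$, and its infimum over $\R^2$ is $0$ on these distributions. The bound thus also applies, up to a factor $\log 2$, to the excess logistic loss.

Third, if $s\ge m^{c}$ for a constant $c>0$, the error cannot decay faster than a power of $1/\log m$. This covers the use of $m^{1-c}$ random rados and every crafted design that is equally anonymous.

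\section{Conclusion}

We have determined the cost of replacing examples by anonymous sums in linear classification. Without a margin, the anonymity level $s$ becomes the exponent of the sample complexity, and disjoint rados attain that exponent. With a margin, the exponent has order $\min\{s,(\log s)/\sqrt\gamma\}$, and roots of the exponential rado-loss attain the logarithmic branch. The constant in this second exponent remains open, as does the factor $4^s$ between the bounds without a margin. For non-separable data our lower bounds still apply, but we do not know the optimal rates.

\section{Appendix --- Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{proof:upper}

\paragraph{Part (a).} We use the leave-one-out argument for support vector machines \cite{vapnik}. Let $\hat\bth$ be the minimum-norm solution of $\bth^\top\bpi_j\ge1$, $j\in[n]$. It exists almost surely, by separability. By the optimality conditions and Carath\'eodory's theorem, $\hat\bth$ is a nonnegative combination of at most $d$ rados whose constraints are tight. Deleting any other rado leaves it unchanged. Applying this to $n+1$ exchangeable rados shows that $\hat\bth$ errs on a fresh rado with probability at most $d/(n+1)$. By (\ref{eq:power}) and Markov's inequality, $\err(\hat\bth)^s\le10d/n\le\varepsilon^s$ with probability at least $9/10$.

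\paragraph{Part (b), when $\kappa=s$.} The vectors $\bpi_j/s$ lie in the unit ball and have margin $\gamma$, so the perceptron makes at most $\gamma^{-2}$ mistakes on them \cite{novikoff}. A uniformly chosen one of its $n$ iterates therefore errs on a fresh rado with probability at most $1/(\gamma^2n)$. As above, with probability at least $9/10$ its error is at most $(20s/(\gamma^2m))^{1/s}\le7\gamma^{-1}m^{-1/s}$.

\paragraph{Part (b), when $\kappa=(\log s)/\sqrt\gamma$.} Fix $k\ge1$ and let $u(z)=\exp(-z/s)$. Let $\psi$ be the affine map that sends $u(1)$ to $-1$ and $u(\gamma)$ to $1$. Since $1/(2s)\le u(\gamma)-u(1)\le1/s$, its slope lies in $[2s,4s]$. With $T_k$ the Chebyshev polynomial of degree $k$, define
\[
\ell(z)=\int_z^1(t-z)\,u(t)\,T_k\bigl(\psi(u(t))\bigr)^2\,dt,\qquad z\in[-1,1].
\]
This function is nonnegative, nonincreasing and convex, and $\ell\le1/2$ on $[\gamma,1]$.

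For $t\in[0,\gamma/2]$ we have $u(t)\ge1/2$ and $u(t)-u(\gamma)\ge\gamma/(4s)$, so $\psi(u(t))\ge1+\gamma/2$. For $y\ge1$ we have $T_k(y)\ge\frac12(y+\sqrt{y^2-1})^k$. Hence $T_k(\psi(u(t)))^2\ge\frac14(1+\sqrt\gamma)^{2k}\ge\frac14\exp(k\sqrt\gamma)$, and so $\ell(0)\ge\gamma^2\exp(k\sqrt\gamma)/64$. The convex function $\Psi(\bth)=\E\,\ell(\bth^\top\be)$ on the unit ball thus satisfies
\begin{equation}\label{eq:surrogate}
\Psi(\bth_*)\le\tfrac12,\qquad \err(\bth)\le64\gamma^{-2}\exp(-k\sqrt\gamma)\,\Psi(\bth).
\end{equation}

The second derivative $\ell''$ is a polynomial in $u$ of degree $2k+1$ with no constant term. The absolute values of the coefficients of $T_k$ sum to at most $3^k$, so those of this polynomial sum to at most $s^{O(k)}$. Integrating gives $\ell'(z)=\sum_{j=0}^{2k+1}b_j\exp(-jz/s)$ with $\sum_j|b_j|\le s^{O(k)}$. Set
\[
B=2\exp(8k+4)\sum_j|b_j|,\qquad q=\lceil36B^2\rceil .
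\]

Condition on $\bth_t$, and let $F_j,\bm G_j$ be the expectations of $\hat F_j,\hat{\bm G}_j$. With $M_j=\E\exp(-j\bth_t^\top\be/s)$, independence gives
\[
F_j=M_j^s,\qquad \bm G_j=M_j^{s-1}\,\E[\be\exp(-j\bth_t^\top\be/s)].
\]
Therefore $\nabla\Psi(\bth_t)=\sum_jb_jF_j^{1/s-1}\bm G_j$.

Both $(F_j,\bm G_j)$ and $(\hat F_j,\hat{\bm G}_j)$ lie in the convex set $\{e^{-j}\le F\le e^j,\ \|\bm G\|\le e^j\}$. On this set, $F^{1/s-1}\bm G$ has norm at most $e^{2j}$ and is $e^{3j}$-Lipschitz in each argument. The two estimates have root mean squared error at most $e^j/\sqrt q$. It follows that
\[
\|\bm g_t\|\le B,\qquad \E\|\bm g_t-\nabla\Psi(\bth_t)\|\le B/\sqrt q .
\]

Projected gradient descent \cite{zink} with step $\lambda=1/(B\sqrt q)$ guarantees
\[
\sum_t\bm g_t^\top(\bth_t-\bth_*)\le\frac{\|\bth_*\|^2}{2\lambda}+\frac{\lambda qB^2}2=B\sqrt q .
\]
By convexity and $\|\bth_t-\bth_*\|\le2$, we get $\E\Psi(\bar\bth)\le\Psi(\bth_*)+3B/\sqrt q\le1$. By (\ref{eq:surrogate}) and Markov's inequality, $\err(\bar\bth)\le640\gamma^{-2}\exp(-k\sqrt\gamma)$ with probability at least $9/10$.

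The algorithm uses $sq^2\le s^{C_1k}$ examples, for an absolute constant $C_1$. Taking $k=\lfloor\log m/(C_1\log s)\rfloor$ gives error at most $640e\,\gamma^{-2}m^{-\sqrt\gamma/(C_1\log s)}$. If this $k$ is $0$, the bound exceeds $1$ and there is nothing to prove. \qed

\subsection{Proof of Theorem \ref{thm:free}}\label{proof:free}

The parameters $m,d,s,N,\varepsilon$ are fixed. We let a further parameter $K$ tend to infinity, and $o(1)$ refers to this limit. Put $\xi=(\log K)^{-1/2}$, so that both $\xi$ and $K^{-\xi}$ tend to $0$.

\paragraph{The distributions.} Fix $\bm b\in\{-1,1\}^{d-1}$ and let $z_*=\log(1/(4\varepsilon))$. An example is generated from four independent variables: a uniform label $y$, a \textit{depth} $E$ that is exponential with mean $1$, a uniform \textit{type} $J\in[d-1]$, and a noise vector $\bm\zeta$ that is uniform on $[-\frac1{2d},\frac1{2d}]^d$. Call the example \textit{deep} if $E\ge z_*$, which has probability $4\varepsilon$. Its observation is $\bx=y\be$, where
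\[
\be=K^{-E}(b_J\one_J+\bm\zeta)\ \text{ if it is deep},\qquad \be=K^{-E}(\one_d+\bm\zeta)\ \text{ otherwise}.
\]
The vector $(\bm b,1)$ separates this distribution. Labels are independent of edges, so we treat them as part of the coins.

\paragraph{Elimination.} To a run we attach \textit{pivots} $p_t\in[m]$ and vectors $\ba_t$, such that $\ba_t$ vanishes at $p_1,\dots,p_{t-1}$ and equals $1$ at $p_t$. Given $\bw_t$, subtract the unique combination of $\ba_1,\dots,\ba_{t-1}$ that makes it vanish at the earlier pivots. The result $\bw'_t$ is nonzero, because signatures are independent. Let $p_t$ maximize $|w'_{ti}|K^{-E_i}$ over $i$, breaking ties by index, and let $\ba_t=\bw'_t/w'_{tp_t}$. Then
\begin{equation}\label{eq:pivot}
|a_{ti}|K^{-E_i}\le K^{-E_{p_t}}\qquad\text{for all }i.
\end{equation}
The signature $\bw_t$ is a combination of $\ba_1,\dots,\ba_t$, and its answer is the same combination of the vectors $\bm Y_r=\sum_ia_{ri}\be_i$.

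The \textit{ideal run} is defined in the same way, except that answers are computed with $\be_{p_r}$ in place of $\bm Y_r$. Any answers to independent signatures are consistent with some input, so the ideal run is also $(s,N)$-anonymous.

\begin{lemma}\label{lem:ideal}
The outputs of the real and ideal runs are at total variation distance $o(1)$.
\end{lemma}
\begin{proof}
In the ideal run, condition on the coins and on the identities, depths, types and noises of the first $t-1$ pivots. This determines $\bw'_t$. On each other depth it imposes only the lower bounds given by (\ref{eq:pivot}). Those depths are therefore independent shifted exponentials. In particular, the variables $E_i-\log_K|w'_{ti}|$ with $w'_{ti}\ne0$ are independent and have densities at most $1$. Except with probability $m^2\xi$, no two of them are within $\xi$, and then
\begin{equation}\label{eq:gap}
|a_{ti}|K^{-E_i}\le K^{-\xi}K^{-E_{p_t}}\qquad\text{for all }i\ne p_t.
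\end{equation}

Compare the run that uses ideal values of $\bm Y_r$ for $r<t$ with the run that uses them for $r\le t$, both using real values afterwards. The two runs have the same $p_t$. Condition on $p_t$ and on all variables except $\bm\zeta_{p_t}$, which remains uniform. Later vectors $\ba_r$ vanish at $p_t$, so this noise enters either run only through $\bm Y_t$. The two versions of $K^{E_{p_t}}\bm Y_t$ are uniform on cubes of side $1/d$. Under (\ref{eq:gap}), these cubes differ by a shift of at most $2mK^{-\xi}$ in each coordinate. The two runs are thus at distance $o(1)$. Summing over $t\le m$ proves the lemma.
\end{proof}

Let $D(z)$ be the number of pivots of depth at least $z$ in the ideal run, and let $f(z)=\E D(z)$.

\begin{lemma}\label{lem:deep}
For all $z\ge0$, $f(z)\le(m/s)e^{-sz}+2N^{1-1/s}m^{1/s}e^{-z}+o(1)$.
\end{lemma}
\begin{proof}
Let
\[
\beta_i=\max\Bigl\{0,\ \max_t\bigl(E_{p_t}+\log_K|a_{ti}|\bigr)\Bigr\},\qquad W(z)=|\{i:\beta_i\ge z\}| .
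\]
By (\ref{eq:pivot}) we have $\beta_i\le E_i$, with equality if $i$ is a pivot. One can think of $\beta_i$ as the depth down to which the protocol has searched for example $i$. We relate $D$ to $W$ in two ways.

\textit{Pivots are found at unit rate.} Repeat the ideal run with $i$ barred from being a pivot, and let $\beta_i^*$ be the resulting value of $\beta_i$. Set $\beta^*_i=\infty$ if some $\bw'_t$ in that run is supported on $i$ alone. Then $\beta_i^*$ is independent of $E_i$. The two runs agree until the first round in which $E_i<E_{p_t}+\log_K|a_{ti}|$, with the right side computed in the barred run. In that round the unbarred run picks $i$. So, almost surely, $i$ is a pivot if and only if $E_i<\beta_i^*$, and $\beta_i=\min\{E_i,\beta^*_i\}$. Hence
\[
\pr[i\text{ is a pivot and }E_i\ge z]=\int_z^\infty e^{-r}\,\pr[\beta^*_i>r]\,dr=\int_z^\infty\pr[\beta_i>r]\,dr .
\]
Summing over $i$ shows that $f$ is $m$-Lipschitz and that
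\begin{equation}\label{eq:rate}
-f'(z)=\E W(z)\quad\text{almost everywhere}.
\end{equation}

\textit{Each deep pivot requires about $s$ searched examples.} Let $V'\subseteq V$ be spanned by those $\ba_t$ with $E_{p_t}\ge z+\xi$, so that $\dim V'=D(z+\xi)$. Take a unit vector $\bw=\sum_t\lambda_t\ba_t$ in $V'$, where sums run over these rounds only, and put $\nu_t=|\lambda_t|K^{-E_{p_t}}$. We have $w_{p_t}=\lambda_t+\sum_{r<t}\lambda_ra_{rp_t}$. Together with (\ref{eq:pivot}), this gives $\nu_t\le K^{-z-\xi}+\sum_{r<t}\nu_r$, and so $\sum_t\nu_t\le2^mK^{-z-\xi}$.

By definition, $|a_{ti}|\le K^{\beta_i-E_{p_t}}$. Thus every $i$ with $\beta_i<z$ has $|w_i|\le K^z\sum_t\nu_t\le2^mK^{-\xi}$, and its leverage in $V'$ is at most $4^mK^{-2\xi}$. Of the other $W(z)$ indices, all but at most $N$ have leverage at most $1/s$. Leverages are at most $1$ and sum to the dimension, so
\begin{equation}\label{eq:count}
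D(z+\xi)\le N+W(z)/s+m4^mK^{-2\xi}.
\end{equation}

Put $\eta=m\xi+m4^mK^{-2\xi}=o(1)$. Then (\ref{eq:rate}), (\ref{eq:count}) and the Lipschitz bound give $-f'\ge s(f-N-\eta)$ almost everywhere. Since $f(0)=\E\dim V\le N+m/s$, we obtain
\begin{equation}\label{eq:ode}
f(z)\le N+(m/s)e^{-sz}+\eta .
\end{equation}
This proves the lemma if $N=0$. Otherwise let $z_0=s^{-1}\log(m/N)$, so that $Ne^{z_0}=N^{1-1/s}m^{1/s}$. For $z\le z_0$ the lemma follows from (\ref{eq:ode}). For $z>z_0$, note that $W\ge D$, so $-f'\ge f$. Hence $f(z)\le f(z_0)e^{z_0-z}\le2Ne^{z_0-z}+\eta$.
\end{proof}

\paragraph{End of the proof.} Draw $\bm b$ uniformly. Let $\rho_j$ be the error of the output conditional on a deep example of type $j$, and let $\rho\in[0,1]$ be the average of the $\rho_j$. The overall error is at least $4\varepsilon\rho$. So $\E\rho\le\frac14+\frac18$ in the real run, and by Lemma \ref{lem:ideal}, $\E\rho\le\frac38+o(1)$ in the ideal run.

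Flipping $b_j$ preserves the law of the observations of deep examples of type $j$ and reverses their labels. For a fixed classifier, it therefore turns $\rho_j$ into $1-\rho_j$. On the event that no deep pivot has type $j$, flipping $b_j$ does not change the ideal run. Hence $\E\rho_j\ge\frac12\pr[\text{no deep pivot has type }j]$, and
\[
\frac12\left(1-\frac{f(z_*)}{d-1}\right)\le\E\rho\le\frac38+o(1).
\]
Thus $f(z_*)\ge(d-1)/4-o(1)$. Applying Lemma \ref{lem:deep} and letting $K\to\infty$ gives (\ref{eq:free}). \qed

\subsection{Proof of Corollary \ref{cor}}\label{proof:cor}

Let $s=1/\tau$, $c=(256C)^{-1/(1-\tau)}$ and $N=\lfloor cm\rfloor$. Suppose that the conclusion fails. Stop the protocol just before more than $N$ exposures exceed $\tau$. The stopped protocol is $(s,N)$-anonymous and succeeds with probability at least $\frac9{10}-\frac1{40}=\frac78$. The first term of (\ref{eq:free}) is at most $4^sCd\,\varepsilon^{s-1}$, which is at most $d/32$ if $\varepsilon_0$ is small enough. The second is at most $8Cd\,c^{1-\tau}=d/32$. Their sum is less than $(d-1)/4$, a contradiction. \qed

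\subsection{Proof of Theorem \ref{thm:margin}}\label{proof:margin}

We use two published inequalities.
\begin{itemize}
\item[(\textbf{H})] (Harg\'e \cite[Theorem 1.1]{harge}.) Let $\bm X$ have a log-concave density with respect to the law of a standard Gaussian vector $\bm G$. Then $\E F(\bm X-\E\bm X)\le\E F(\bm G)$ for every convex function $F$.
\item[(\textbf{T})] (Tropp \cite[Lemma 3.4]{tropp}.) For independent random symmetric matrices $A_i$, we have $\E\tr\exp(\sum_iA_i)\le\tr\exp(\sum_i\log\E\exp A_i)$.
\end{itemize}
If $\bm X$ satisfies the hypothesis of (\textbf{H}) within an affine subspace of $\R^m$, then by Jensen's inequality the conclusion still holds with $\bm G$ standard in $\R^m$.

Let $A$ be a sufficiently large absolute constant, and set
\[
L=\log m,\qquad a^2=A\left(\frac Ls+\log\frac L\gamma\right),\qquad\Lambda=\frac L{\gamma^2},\qquad\sigma^2=\frac{a^2}{128L},\qquad k=\left\lceil\frac{AL}{\log s}\right\rceil .
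\]
Suppose first that $a^2>L$. For $C\ge4A$, the claimed bound is at most $\exp(-Ca^2/A)\le m^{-4}<1/(10m)$. An error of $1/(10m)$ is unavoidable even with raw examples: put this mass on the observation $(\frac12,0)$, with an unknown label, and the rest on $(0,1)$ with label $1$. With probability at least $9/10$ the first observation is never drawn.

We may therefore assume $a^2\le L$. Then $\sigma^2\le1/128$, and $m\ge e^A$ is large. The choice of $A$ also ensures
\begin{equation}\label{eq:Lambda}
2\Lambda\exp(-a^2/32)\le1 .
\end{equation}

We first study \textit{scalar} protocols, which query a vector $\bm X\in\R^m$ and receive $\bw_t^\top\bm X$. After fixing the coins, we may take them to be deterministic. Let $P$ be the law with density proportional to $\exp(-U)$, where
\[
U(x)=\tfrac12x^2+\tfrac\Lambda2(|x|-a)_+^2 .
\]
This is a Gaussian with steep walls at $\pm a$. The key lemma says that no anonymous protocol can form a sum dominated by the outer points $\mathcal O=\{i:|X_i|>a/2\}$.

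\begin{lemma}\label{lem:shell}
Run an $s$-anonymous scalar protocol on $\bm X\sim P^{\otimes m}$. With probability at least $1-3/m$, every $\bw\in V$ satisfies $\sum_{i\in\mathcal O}w_i^2\le\frac12\|\bw\|^2$.
\end{lemma}
\begin{proof}
\textit{Step 1: revealing the answers continuously.} Each signature is a function of the earlier answers. By induction, the posterior law of $\bm X$ after a round is the prior density restricted to the affine subspace defined by the answers.

For the analysis, we reveal the answer of round $t$ gradually. We observe $R_\lambda=\lambda\,\bw_t^\top\bm X+B_\lambda$ for $\lambda\in[0,\infty)$, where $B$ is a fresh Brownian motion. At time $\lambda$, the previous posterior is reweighted by $\exp(R_\lambda\bw_t^\top\bx-\frac\lambda2(\bw_t^\top\bx)^2)$. Posterior expectations of functions of at most exponential growth are continuous in $\lambda$, by dominated convergence. As $\lambda\to\infty$, they converge to their values after round $t$, by martingale convergence. Concatenating the rounds, these expectations are continuous martingales.

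At any time, let $\E_*$ and $\pr_*$ refer to the posterior, and let $V$ and $H$ refer to the signatures begun so far. The posterior has two properties.
\begin{itemize}
\item[(i)] It satisfies the hypothesis of (\textbf{H}) within an affine subspace. Let $\bm\mu=\E_*\bm X$. Applying (\textbf{H}) to exponentials gives $\pr_*[|X_j-\mu_j|>r]\le2\exp(-r^2/2)$ for $r\ge0$.
\item[(ii)] It has density $\exp(-\sum_jU(x_j))$ with respect to a measure that is invariant under translations by $V^\perp$.
\end{itemize}
Define
\[
\Phi(\bz)=\E_*\exp\Bigl(\sum_j\bigl[U(X_j)-U(X_j-z_j)\bigr]\Bigr).
\]
By (ii), $\Phi(\bz)=\Phi(H\bz)$. Differentiating at $\bm0$ shows that the vector $\bm g$ with coordinates $g_j=\E_*U'(X_j)$ satisfies $H\bm g=\bm g$.

For fixed $\bz$, the process $\Phi(\bz)$ is a nonnegative martingale starting at $1$. Put $r_0=as/16$. By Doob's maximal inequality, with probability at least $1-2/m$,
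\begin{equation}\label{eq:ville}
\Phi(\pm r_0\one_i)\le m^2\qquad\text{for all $i$ and at all times.}
\end{equation}

\textit{Step 2: posterior means stay away from the walls.} Assume (\ref{eq:ville}), and consider a time at which $\|\bm\mu\|_\infty\le a/4$. By (i) and (\ref{eq:Lambda}), for every $j$,
\begin{equation}\label{eq:inside}
\Lambda\,\pr_*[|X_j|>a/2]\le1,\qquad|g_j-\mu_j|\le\Lambda\,\E_*(|X_j|-a)_+\le1 .
\end{equation}
Fix $i$ and let $\bz=\pm r_0H\one_i$, with the sign of $g_i$. Then $\bz^\top\bm g=r_0|g_i|$. Anonymity gives $\|\bz\|^2\le r_0^2/s$ and $|z_j|\le r_0\sqrt{H_{ii}H_{jj}}\le a/16$. We have $U''=1$ on $(-a,a)$ and $U''\le1+\Lambda$ almost everywhere, so
\[
U(X_j)-U(X_j-z_j)\ge z_jU'(X_j)-\tfrac12z_j^2\bigl(1+\Lambda\,1_{\{|X_j|>a/2\}}\bigr).
\]
Jensen's inequality, with (\ref{eq:ville}) and (\ref{eq:inside}), now gives
\[
2L\ge\log\Phi(\bz)\ge r_0|g_i|-r_0^2/s .
\]
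Hence $|g_i|\le32L/(as)+a/16\le a/8$, and so $|\mu_i|\le a/8+1<a/4$.

We have shown that $\|\bm\mu\|_\infty$ never equals $a/4$. It is continuous and starts at $0$, so it stays below $a/4$ until the end of the run.

\textit{Step 3: the fluctuations.} Condition on the final transcript. The vectors $\bv_i=H\one_i$ satisfy $\sum_i\bv_i\bv_i^\top=H$ and $\|\bv_i\|^2\le1/s$. Let
\[
F(\bx)=\tr\exp\Bigl(\frac s4\sum_ix_i^2\bv_i\bv_i^\top\Bigr).
\]
This is a convex nondecreasing function of $(x_1^2,\dots,x_m^2)$, so it is convex. For a standard normal $G_i$ and $\bv_i\ne\bm0$,
\[
\log\E\exp\Bigl(\frac s4G_i^2\bv_i\bv_i^\top\Bigr)=-\frac12\log\Bigl(1-\frac s2\|\bv_i\|^2\Bigr)\frac{\bv_i\bv_i^\top}{\|\bv_i\|^2}\preceq\frac s2\bv_i\bv_i^\top .
\]
By (\textbf{H}) and (\textbf{T}), $\E_*F(\bm X-\bm\mu)\le m\exp(s/2)$. So, with probability at least $1-1/m$, the largest eigenvalue of $\sum_i(X_i-\mu_i)^2\bv_i\bv_i^\top$ is at most $2+8L/s$. For $\bw\in V$ we have $\bv_i^\top\bw=w_i$, and therefore
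\[
\sum_i(X_i-\mu_i)^2w_i^2\le(2+8L/s)\|\bw\|^2 .
\]
On the event of Step 2, $|X_i-\mu_i|\ge a/4$ for all $i\in\mathcal O$. Since $16(2+8L/s)/a^2\le1/2$, the lemma follows.
\end{proof}

\paragraph{Planting an atom beyond the wall.} Write a standard normal variable as $X=X^\circ+\sigma Z$, where $X^\circ\sim\mathcal N(0,1-\sigma^2)$ and $Z\sim\mathcal N(0,1)$ are independent. Let $\varsigma$ be the sub-probability law of $X$ on the event $|X^\circ|\le3a/4$. Let $\rho_0$ be its sub-probability law on the complementary event, multiplied by $\omega(x)=\exp(-\frac\Lambda2(|x|-a)_+^2)$. Then $P$ is proportional to $\omega\varsigma+\rho_0$.

Let $P_0$ be the normalization of $\varsigma+\rho_0$, whose mass lies in $[\frac12,1]$. We call a draw \textit{smooth} if it comes from $\varsigma$, and \textit{rough} otherwise. Given its center $X^\circ$, a smooth draw is exactly Gaussian with variance $\sigma^2$.

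We have $\pr[|\sigma Z|>a/4]\le2m^{-4}$, and $\omega(x)\le m^{-4}$ for $|x|>(1+\gamma)a$. Hence each of the following is $O(m^{-4})$:
\begin{equation}\label{eq:small}
\mathrm{TV}(P,P_0),\qquad P_0[\text{rough and }|X|\le a/2],\qquad P_0[|X|>(1+\gamma)a].
\end{equation}

Let $I=[-a,-7a/8]$, and let $\varphi$ be the standard normal density. Given $X=x\in I$, the center is Gaussian with mean $(1-\sigma^2)x<-3a/4$. So $\rho_0$ has density at least $\varphi(a)/2$ on $I$.

Let $x_*=-(1+13\gamma)a$, let $\psi$ map $I$ affinely onto $[-1,1]$, and let $Q_j$ be the Legendre polynomials. Define a signed measure $\nu$ on $I$ by the density
\[
\frac1{|I|}\sum_{j=0}^k(2j+1)\,Q_j(\psi(x_*))\,Q_j(\psi(x)).
\]
By orthogonality, $\int p\,d\nu=p(x_*)$ for every polynomial $p$ of degree at most $k$. Recall that $|Q_j|\le1$ on $[-1,1]$, and that $|Q_j(y)|\le(|y|+\sqrt{y^2-1})^j\le\exp(j\sqrt{2(|y|-1)})$ outside this interval. Since $|\psi(x_*)|=1+208\gamma$ and $|I|\ge1$, the density of $\nu$ is at most $(k+1)^2\exp(21k\sqrt\gamma)$ in absolute value. Put
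\[
\eta=\frac{\varphi(a)}{2(k+1)^2\exp(21k\sqrt\gamma)},\qquad\rho_1=\rho_0+\eta(\delta_{x_*}-\nu).
\]
Then $\rho_1$ is nonnegative and has the same moments of orders $0,\dots,k$ as $\rho_0$. Their difference is supported in $[-2a,0]$. Let $P_1$ be the normalization of $\varsigma+\rho_1$. It has an atom of mass at least $\eta$ at $x_*$.

\begin{lemma}\label{lem:swap}
Let the $X_i$ be independent, each with law $P_0$ or $P_1$ according to any fixed pattern. The transcript of an $s$-anonymous scalar protocol is within total variation distance $O(1/m)$ of its transcript under $P_0^{\otimes m}$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of rough draws and $\mathcal S$ its complement. Add a guard, who knows $\mathcal R$ and aborts the run before any query that would put into $V$ a vector with $\|\bw_{\mathcal R}\|^2>\frac12\|\bw\|^2$. Under $P_0^{\otimes m}$, Lemma \ref{lem:shell} and (\ref{eq:small}) show that the guard aborts with probability $O(1/m)$.

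We claim that changing the law of one $X_i$ from $P_0$ to $P_1$ moves the guarded transcript, including the abort flag, by at most $m^{-A/4}$. After at most $m$ such changes, the guarded transcript has moved by $O(1/m)$. In particular the guard still aborts with probability $O(1/m)$, and the lemma follows.

To prove the claim, condition on $\mathcal R$, on the centers of the smooth draws, and on the rough draws other than $i$. These have the same law before and after the change. If $i\notin\mathcal R$, nothing changes, so suppose that $i\in\mathcal R$. In a guarded run, every $\bw\in V$ satisfies
\begin{equation}\label{eq:guard}
s\,w_i^2\le\|\bw\|^2\le2\|\bw_{\mathcal S}\|^2 .
\end{equation}
So restriction to $\mathcal S$ is injective on $V$. By Gram--Schmidt, we can replace the signatures by equivalent ones $\bm u_t$ whose restrictions to $\mathcal S$ are orthonormal.

Suppose $X_i=x$. After subtracting known terms and dividing by $\sigma$, the answers become $Y_t=\alpha_tx+G_t$. Here $\alpha_t=u_{ti}/\sigma$ is determined by the past, and $G_t$ is standard normal given the past. Applying (\ref{eq:guard}) to $\bw=\sum_tu_{ti}\bm u_t$ gives $\sum_tu_{ti}^2\le2/s$. Thus $\sum_t\alpha_t^2\le v$, where $v=2/(s\sigma^2)$. Append one more observation of the same form, with fresh noise, so that $\sum_t\alpha_t^2=v$ exactly. This can only increase the total variation distance.

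Let $M=\sum_t\alpha_tY_t$. The likelihood ratio of the observations under $X_i=x$ against $X_i=0$ is $\exp(xM-x^2v/2)$. Under $X_i=0$ it has mean $1$ for every $x$, so $M\sim\mathcal N(0,v)$. Let $\Delta=(\rho_1-\rho_0)/\rho_0(\R)$ be the difference between the two conditional laws of $X_i$. By Cauchy--Schwarz,
\[
4\,\mathrm{TV}^2\le\E\Bigl(\int e^{xM-x^2v/2}\,d\Delta(x)\Bigr)^2=\iint e^{vxx'}\,d\Delta(x)\,d\Delta(x')=\sum_{j>k}\frac{v^j}{j!}\Bigl(\int x^j\,d\Delta\Bigr)^2 .
\]
We have $|\int x^jd\Delta|\le2(2a)^j$ and $4a^2v=1024L/s$. Using $j!\ge(j/e)^j$, $k\ge AL/\log s$ and $\log s\le\sqrt s$, we obtain
\[
\mathrm{TV}^2\le\sum_{j>k}\Bigl(\frac{1024\,eL}{sk}\Bigr)^j\le\sum_{j>k}(2\sqrt s)^{-j}\le s^{-k/2}\le m^{-A/2}.
\]
This proves the claim.
\end{proof}

\paragraph{End of the proof.} For $b\in\{-1,1\}$, define $\mathcal D_b$ as follows. Draw a uniform label $y$. Draw $X$ from $P_1$ if $y=b$ and from $P_0$ otherwise, in both cases conditioned on $X=x_*$ or $|X|\le(1+\gamma)a$. The observation is
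\[
\bx=\bigl(\tfrac12,\ yz\bigr),\qquad z=\frac{X-x_*}{4a}.
\]
Either $z\in[3\gamma,\frac34]$, or $z=0$ and $y=b$. The edge $(y/2,z)$ therefore lies in the unit ball, and its inner product with $(3\gamma b,1)$ is at least $3\gamma/2$. That vector has norm at most $3/2$, so $\mathcal D_b$ has margin $\gamma$.

Given the labels, the first coordinate of each answer is known, and the second is a known affine function of $\bw_t^\top\bm X$. So the protocol acts as a scalar protocol. By (\ref{eq:small}), the conditioning changes the law of the sample by $O(m^{-3})$. By Lemma \ref{lem:swap}, the outputs under $\mathcal D_1$ and $\mathcal D_{-1}$ are then within total variation distance $O(1/m)$. This is less than $1/2$, since $m\ge e^A$.

Under $\mathcal D_b$, the observation $(\frac12,0)$ has probability at least $\eta/2$ and label $b$. If $\varepsilon<\eta/2$, the output would give it label $b$ with probability at least $9/10$, for both values of $b$. This contradicts the bound on total variation. Hence $\varepsilon\ge\eta/2$. Finally,
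\[
\log\frac2\eta\le\frac{a^2}2+21k\sqrt\gamma+2\log(k+1)+3=O\left(\frac Ls+\frac{L\sqrt\gamma}{\log s}+\log\frac L\gamma\right)=O\left(\frac L\kappa+\log\frac L\gamma\right),
\]
which is the bound of Theorem \ref{thm:margin}. \qed

\end{document}
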